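\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\textit{Proof:}}{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}{\overline{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\LTI}{\mathcal{L}_{\mathrm{TI}}}
\newcommand{\LTV}{\mathcal{L}_{\mathrm{TV}}}
\newcommand{\pk}{\kappa^{O(1)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf The price of time-invariant prefix-free source coding\\ in MIMO LQG control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear-quadratic-Gaussian (LQG) control of a fully observed plant over a noiseless binary link with shared randomness. We ask how much the minimum bitrate increases when one prefix-free list of codewords must serve at all times. In the worst case over $m$-dimensional plants, the increase is $\Theta(\log m)$ bits per step. The lower bound comes from a family of stable plants on which a periodic code beats every policy that uses a fixed list, even an adaptive and randomized one. For stable plants whose open-loop covariance is at most $\kappa$ times both the noise covariance and the optimal error covariance, the increase is only $O(\log\kappa+\log\log m)$. The order $\log\kappa$ cannot be improved for $\kappa\le m$.
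\end{abstract}

\section{Introduction}
A sensor observes a linear Gaussian plant and sends one binary packet per time step to a remote controller. The packets should be as short as possible on average, subject to a bound on the LQG cost. When the link is shared, other devices need to recognize where each packet ends. For this reason Cuvelier, Tanaka, and Heath \cite{source,jsait} proposed a \emph{time-invariant} (TI) prefix constraint: all packets, at all times, come from a single prefix-free list. Earlier architectures were \emph{time-varying} (TV), in that the list could change at every step.

It is shown in \cite{source} that the TI constraint is asymptotically free for one particular quantizer, because the output of that quantizer has a limiting distribution. The resulting bitrate is within about $1.26m+2$ bits of the directed information (DI) lower bound. This leaves open what the constraint costs a designer who may choose the best code. Since the plant and the cost do not change with time, one might expect a bounded number of bits. The DI bound cannot refute this, as it is the same for TI and TV codes.

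We compare the two operational optima directly and show that their worst-case difference has order $\log m$. We also show that, among stable plants, a difference of this order requires poor conditioning. With a condition number $\kappa$ defined in Section~\ref{sec:model}, the worst-case difference lies between constant multiples of
\[
\log\min\{m,\kappa\}\qquad\text{and}\qquad\log\min\{m,\kappa\}+\log\log m
\]
for large $m$ and $\kappa$. These statements concern orders of growth. The plants in the lower bound are specially constructed, and its constant is very small.

The separation has the following cause. On our plants, a packet of $l$ nats wastes about $\frac12\ln l$ of them under any efficient code, so it pays to send few, large packets. The plant consists of subsystems indexed by primes $q$. The information about subsystem $q$ can be rescheduled almost for free, but only in a pattern that is locally $q$-periodic. A good code therefore serves subsystem $q$ once every $q$ steps, with a packet whose length is proportional to $q$. The packet lengths then take many values, and they are predictable from the past. A fixed list must spend bits to announce each length anyway.

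\subsection{Related Work}
The DI bound on prefix-free feedback originates in \cite{silva}. It was expressed as a semidefinite program for MIMO plants in \cite{sdp}, and it remains valid under shared randomness \cite{lb}. Dithered quantization attains it within $O(m)$ bits with TV codes \cite{isit} and with TI codes \cite{source,jsait}. Lattice quantization with TV codes gives a gap of $O(\log m)$ at high resolution \cite{kh}. Recently, \cite{atay} obtained a gap logarithmic in the DI for general finite-horizon systems, using lists that depend on the message history. All of these results compare a code with the DI. We know of no earlier separation between the TI and TV optima.

For fixed-rate coding of finite-alphabet Markov sources, stationary policies are optimal and periodically restarted ones are nearly optimal \cite{wly}. The quantizer there may depend on the current posterior, so that notion of stationarity differs from ours. Section~\ref{sec:few} also uses restarts, but needs a period that is polylogarithmic in $m$.

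Several of our tools are borrowed. Lemma~\ref{lem:ach} is an application of the Poisson functional representation \cite{leg,la}. Functional representations were applied step by step to control in \cite{atay}. Half-logarithmic redundancies are known for memoryless lossy coding \cite{zyw} and for channel simulation \cite{sw}. The use of semiconvexity for anticoncentration in Lemma~\ref{lem:over} is in the spirit of \cite{el}. The spectra in Lemma~\ref{lem:ker} are fundamental domains, as in multiband sampling theory \cite{klu}.

\subsection{Notation}
We write $x^t=(x_0,\dots,x_t)$ and $\|x\|_H^2=x^\tp Hx$ for symmetric $H$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For sequences on $\mathbb{Z}$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the usual norms and $*$ is convolution. The density of $\mathcal{N}(0,\Sigma)$ is $\varphi_\Sigma$. A binary string $a$ has length $\ell(a)$. The quantities $\LTI$, $\LTV$ and $\mathcal{R}$ are in bits. Other rates and information quantities are in nats unless stated otherwise. Constants in $O(\cdot)$, including those in exponents, are absolute.

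\section{System Model and Problem Formulation}\label{sec:model}
We use the model of \cite{source}. The state $x_t\in\mathbb{R}^m$ obeys
\[
x_{t+1}=Ax_t+Bu_t+w_t,
\]
where $x_0\sim\mathcal{N}(0,X_0)$ and the $w_t\sim\mathcal{N}(0,W)$ are independent, with $W\succ0$. Both terminals see an independent sequence of IID uniform variables $d_t$. The encoder draws a binary string $a_t$ given $(x^t,a^{t-1},d^t)$, and the controller draws $u_t$ given $(a^t,d^t,u^{t-1})$. The controller's randomness can be taken from $d_t$, so we assume that $u_t$ is a function of $(a^t,d^t)$. The encoder then knows the past inputs and noises. It may also keep private random state, since averaging that state out gives an admissible encoder with the same performance.

Let $l_t=\ell(a_t)\ln2$. For $Q\succeq0$ and $\Phi\succ0$, the \emph{rate} and \emph{cost} of a policy are
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E l_t,\qquad
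\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\big[\|x_{t+1}\|_Q^2+\|u_t\|_\Phi^2\big].
\]
A policy is TV if the support of each $a_t$ is prefix-free. It is TI if the union of these supports is prefix-free. These are Prefix Constraints 2 and 3 of \cite{jsait}. Let $\LTV(\gamma)\le\LTI(\gamma)$ be the infimal rates, in bits, at cost at most $\gamma$.

We say that a policy \emph{uses $n$ lists} if each codeword comes from one of $n$ fixed prefix-free sets, where the choice of set is known to both terminals. Adding the index of the set as a header makes such a policy TI, at a price of $\lceil\log_2n\rceil$ bits.

As in \cite{source}, we assume that the Riccati equation $S=Q+A^\tp SA-\Theta$ has a stabilizing solution, where $K=-(B^\tp SB+\Phi)^{-1}B^\tp SA$ and $\Theta=K^\tp(B^\tp SB+\Phi)K$. We also assume $\gamma>\Tr(SW)$. If $u_t=K\hat x_t$ and $x_t-\hat x_t$ is bounded in mean square, completion of squares gives the cost
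\begin{equation}\label{eq:cost}
\Tr(SW)+\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\|x_t-\hat x_t\|_\Theta^2 .
\end{equation}
Put $P_+=APA^\tp+W$ and $R(P)=\frac12\ln(\det P_+/\det P)$. The DI bound \cite[Theorem III.1]{jsait} is the convex program
\begin{equation}\label{eq:di}
\LTV(\gamma)\ge\mathcal{R}(\gamma)=\inf\Big\{\frac{R(P)}{\ln2}:\ 0\prec P\preceq P_+,\ \Tr(\Theta P)+\Tr(SW)\le\gamma\Big\}.
\end{equation}

A \emph{problem} consists of a plant, the weights, and $\gamma$. For $\kappa\ge2$, call it \emph{$\kappa$-conditioned} if $A$ is stable and the open-loop covariance $\Sigma=A\Sigma A^\tp+W$ satisfies $\Sigma\preceq\kappa W$ and $\Sigma\preceq\kappa P$ for a minimizer $P$ of \eqref{eq:di}. The first inequality limits the memory of the plant. The second limits the resolution at which it must be tracked.

\section{Achievability Architecture and Main Result}
We first describe a code that realizes any periodic schedule of error covariances.

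\begin{lemma}\label{lem:ach}
Let $\{P_t\}$ be periodic, with $0\prec P_t\preceq P_t^+:=AP_{t-1}A^\tp+W$. Put $R_t=\frac12\ln(\det P_t^+/\det P_t)$ and $V_t=\Tr(I-(P_t^+)^{-1}P_t)\le m$. There is a TV policy whose cost is the period average of $\Tr(SW)+\Tr(\Theta P_t)$ and whose rate is at most the period average of
\[
R_t+\tfrac12\ln(1+V_t)+7\ln2 .
\]
If $P_t$ is constant, the policy is TI.
\end{lemma}
\begin{proof}
Let $(e,y)$ have information density $\imath$. The Poisson functional representation \cite{leg,la} uses shared randomness, independent of $e$, that contains a list $\bar y_1,\bar y_2,\dots$. From $e$ it selects an index $j$ such that $(e,\bar y_j)$ has the law of $(e,y)$ and $\E[j\mid e,\bar y_j]\le1+\exp\imath(e;\bar y_j)$.

At time $t\ge1$, apply this to the prediction error $e_t=x_t-A\hat x_{t-1}-Bu_{t-1}$, using $d_t$. The target law has $y_t\sim\mathcal{N}(0,P_t^+-P_t)$ independent of $e_t-y_t\sim\mathcal{N}(0,P_t)$. Set $\hat x_t=A\hat x_{t-1}+Bu_{t-1}+y_t$ and $u_t=K\hat x_t$. At time $0$, simulate in the same way the channel that adds $\mathcal{N}(0,P_0)$ noise to $x_0$, and call its output $\hat x_0$. By induction, $x_t-\hat x_t\sim\mathcal{N}(0,P_t)$, so \eqref{eq:cost} gives the cost.

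At time $t\ge1$, $\imath$ has mean $R_t$. Its variance is the sum of the squared canonical correlations, which is $V_t$. Let $X=\ln j-R_t$. Jensen's inequality and $\E\exp(-\imath)\le1$ give
\[
\E X\le\ln2,\qquad \E X^+\le\E\ln(2+\exp(\imath-R_t))\le\ln3+\tfrac12\sqrt{V_t}.
\]
Let $b=1+\sqrt{V_t}$. Use a Shannon code for the distribution proportional to $j^{-1}\exp(-|\ln j-R_t|/b)$. These weights are nonincreasing, so comparison with an integral bounds their sum by $1+2b$. Moreover,
\[
\E[X+|X|/b]=(1-1/b)\E X+(2/b)\E X^+\le2\ln3 .
\]
Thus $\E l_t\le R_t+\ln(18(3+2\sqrt{V_t}))\le R_t+\frac12\ln(1+V_t)+7\ln2$. At time $0$ the same form of code has finite mean length. The code depends only on $(R_t,V_t)$, which proves the last claim.
\end{proof}

The main work lies in the next two lemmas, which are proved in Sections~\ref{sec:sep} and~\ref{sec:few}.

\begin{lemma}\label{lem:sep}
There is an absolute constant $k$ with the following property. For every large integer $p$, there is a $p^k$-conditioned problem of dimension at most $p^k$ in which a periodic policy from Lemma~\ref{lem:ach} has cost $\gamma$ and uses at most $\LTI(\gamma)-0.01\log_2p$ bits per step.
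\end{lemma}

\begin{lemma}\label{lem:few}
In a $\kappa$-conditioned problem, cost at most $\gamma$ is attainable with $\LTV(\gamma)+O(1)$ bits per step and at most $\pk\ln^4(m+2)$ lists.
\end{lemma}

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2,m_0>0$ such that the following hold.
\begin{enumerate}
\item In every problem, $\LTI(\gamma)-\LTV(\gamma)\le\frac12\log_2(1+m)+7$.
\item In every $\kappa$-conditioned problem, $\LTI(\gamma)-\LTV(\gamma)\le c_2\big(\log_2\kappa+\log_2\log_2(m+2)\big)$.
\item For all $m,\kappa\ge m_0$, there is a $\kappa$-conditioned problem of dimension $m$ in which
\[
\LTI(\gamma)-\LTV(\gamma)\ge c_1\log_2\min\{m,\kappa\}.
\]
\end{enumerate}
In particular, the supremum of $\LTI(\gamma)-\LTV(\gamma)$ over problems of dimension $m$ is $\Theta(\log m)$.
\end{theorem}
\begin{proof}
For 1), apply Lemma~\ref{lem:ach} to a constant, nearly optimal $P$ in \eqref{eq:di}. For 2), add a header to the policy of Lemma~\ref{lem:few}. For 3), take the largest $p$ with $p^k\le\min\{m,\kappa\}$ in Lemma~\ref{lem:sep}. Pad the state with independent white-noise coordinates that have no input and no cost. These only give the encoder private randomness. On them the optimal error covariance equals the open-loop covariance, so the conditioning is preserved.
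\end{proof}

Part 3) with $\kappa=m$ has two further consequences for those plants. First, a policy within $b$ bits of $\LTV(\gamma)$ needs at least $2^{-b-1}m^{c_1}$ lists. Second, suppose that the output of a quantizer converges to a limiting law in relative entropy, as in \cite[Lemma 2]{source}. Then a fixed code asymptotically achieves its marginal entropy within one bit. Any such scheme therefore loses at least $c_1\log_2m-1$ bits, even if its entropy code is matched to the marginal law at every step.

\section{Efficient Policies for Stable Plants}\label{sec:prelim}
This section collects estimates used in both proofs. We rely on three standard inequalities. The first is the variational inequality $\E_\mu\phi\le\KL(\mu\|\nu)+\ln\E_\nu\exp\phi$. The other two concern a Gaussian $\nu$ with covariance $\Sigma'$. Gross's inequality \cite{gross} states that $\KL(\mu\|\nu)\le\frac12\E_\mu\|\nabla\ln(d\mu/d\nu)\|_{\Sigma'}^2$. Talagrand's inequality \cite{tal} provides a coupling of $\xi\sim\mu$ and $\xi'\sim\nu$ with $\E\|\xi-\xi'\|_{\Sigma'^{-1}}^2\le2\KL(\mu\|\nu)$.

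Fix a $\kappa$-conditioned problem with minimizer $P$, and choose coordinates in which $\Sigma=I$. Then
\[
W\succeq I/\kappa,\qquad\|A\|^2\le1-1/\kappa,\qquad I/\kappa\preceq P\preceq P_+\preceq I.
\]
Write $R=R(P)$, $Y=P_+-P$ and $\Gamma=P^{-1}-P_+^{-1}$. The program \eqref{eq:di} is strictly feasible. Hence optimality of $P$ is equivalent to the existence of $\lambda\ge0$ and $\Lambda\succeq0$ such that
\begin{equation}\label{eq:kkt}
\lambda\Theta=P^{-1}-A^\tp P_+^{-1}A-\Lambda+A^\tp\Lambda A,\qquad\Lambda Y=0,
\end{equation}
and the cost constraint is tight if $\lambda>0$. Summing \eqref{eq:kkt} along powers of $A$ gives
\begin{equation}\label{eq:xi}
\Xi:=P^{-1}+\sum_{j\ge1}(A^j)^\tp\Gamma A^j=\Lambda+\lambda\sum_{j\ge0}(A^j)^\tp\Theta A^j,\qquad I\preceq\Xi\preceq\kappa^2I.
\end{equation}
We may take $X_0=P_+$. Indeed, the encoder can simulate a plant with any initial law, driven by the true inputs and noises, and the two states merge exponentially fast.

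Fix $g\ge1$ and a TV policy with cost at most $\gamma$ and rate strictly below $R+g$. Let $\F_t$ be generated by $a^t$ and the whole sequence $d$. Let $s_0=x_0$ and $s_{t+1}=As_t+w_t$ define the uncontrolled state. Put $\hat s_t=\E[s_t\mid\F_t]$, $\hat s_{-1}=0$, and
\[
e_t=s_t-A\hat s_{t-1},\qquad y_t=\E[e_t\mid\F_t],\qquad z_t=e_t-y_t,\qquad \imath_t=\ln\frac{\varphi_P(z_t)}{\varphi_{P_+}(e_t)}.
\]
Then $e_{t+1}=Az_t+w_t$, and $s_t,e_t,y_t,z_t$ have mean squared norm at most $m$. Kraft's inequality gives $h_t:=H(a_t\mid\F_{t-1})\le\E l_t$. If the $y_t$ are replaced by any constants in this recursion, integration in order of time gives
\begin{equation}\label{eq:norm}
\E\exp\sum\nolimits_{t<T}\imath_t=1 .
\end{equation}

Write $\av X=T^{-1}\sum_{t<T}\E X_t$. All statements about $\av$ are for sufficiently large $T$, and $o_T(1)$ denotes a term that vanishes as $T\to\infty$. Since $A$ is stable, the finite-horizon Riccati recursion converges to $S$. Finite-horizon completion of squares, together with $z_t=x_t-\E[x_t\mid\F_t]$, then gives
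\begin{equation}\label{eq:dist}
\av\|z\|_\Theta^2\le\gamma-\Tr(SW)+o_T(1).
\end{equation}
The averages $\bar P=\av zz^\tp$ and $\bar Y=\av yy^\tp$ satisfy $\bar Y-Y=A(\bar P-P)A^\tp-(\bar P-P)+o_T(1)$. Also $\Xi-A^\tp\Xi A=P^{-1}-A^\tp P_+^{-1}A$. With \eqref{eq:kkt}, \eqref{eq:xi} and \eqref{eq:dist}, these give
\begin{equation}\label{eq:dual}
2(\av\imath-R)=\Tr\big(\Xi(\bar Y-Y)\big)+o_T(1)\ge\av\|y\|_\Lambda^2-o_T(1).
\end{equation}

Let $f_t$ be the density of $e_t$, and $\pi_t$ the mass function of $a_t$, both given $\F_{t-1}$. The density $f_t$ is a mixture of translates of $\varphi_W$, so $\nabla^2\ln f_t\succeq-\kappa I$. Put
\[
D_t=\E\KL(f_t\|\varphi_{P_+}),\qquad\sigma_t=\nabla\ln f_t(e_t)+P_+^{-1}e_t .
\]
Both vanish at $t=0$. With $\Pi=(P^{-1}+A^\tp W^{-1}A)^{-1}$ and $F=PA^\tp P_+^{-1}$, Bayes' rule reads
\begin{equation}\label{eq:bayes}
\varphi_P(z)\varphi_W(e'-Az)=\varphi_{P_+}(e')\varphi_\Pi(z-Fe').
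\end{equation}
Finally, define $\Delta_t=\E[z_t\mid\F_t,e_{t+1}]-Fe_{t+1}$, $J_t=\frac12\E\|\Delta_t\|_{\Pi^{-1}}^2$, and
\begin{equation}\label{eq:G}
G_t=\ln\frac{f_t(e_t)\,\varphi_W(e_{t+1}-Az_t)}{\pi_t(a_t)\,f_{t+1}(e_{t+1})\,\varphi_\Pi(z_t-Fe_{t+1}-\Delta_t)} .
\end{equation}
Given $\F_{t-1}$, the denominator is a probability law $\Prob^*$ for $(a_t,e_{t+1},e_t)$. The true law is the numerator multiplied by $\Prob[a_t\mid e_t,\F_{t-1}]\le1$. Therefore
\begin{equation}\label{eq:dom}
d\Prob\le\exp(G_t)\,d\Prob^*,\qquad\text{and so}\qquad\E G_t\ge0 .
\end{equation}

\begin{lemma}\label{lem:budget}
We have $\av h\ge R+\av G+\av J-o_T(1)$, and
\[
\av[l-\imath]\le g,\qquad\av\|y\|_\Lambda^2\le2g,\qquad\av D\le\tfrac12\av\|\sigma\|^2\le\kappa\,\av J\le\kappa g .
\]
For every $\F_{t-1}$-measurable $b$ with $\|b\|\le1$,
\begin{equation}\label{eq:dir}
\E\ip{b}{y_t}^2\le\E\ip{b}{e_t}^2\le4D_t+2 .
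\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:bayes}, $\E G_t+J_t=h_t-\E\imath_t+D_t-D_{t+1}$. Hence $\av[h-\imath]\ge\av G+\av J\ge0$. Combining this with \eqref{eq:dual} and the rate assumption proves the first assertion and the bounds on $\av[l-\imath]$, $\av\|y\|_\Lambda^2$ and $\av J$.

Differentiating the mixture $f_{t+1}$ gives $\sigma_{t+1}=W^{-1}A\Delta_t$, so $\E\|\sigma_{t+1}\|^2\le2\kappa J_t$. Gross's inequality gives $D_t\le\frac12\E\|\sigma_t\|^2$. For \eqref{eq:dir}, use Jensen's inequality and then the variational inequality with $\phi(e)=\ip be^2/4$.
\end{proof}

\section{Proof of Lemma \ref{lem:sep}}\label{sec:sep}
Let $\mathcal{P}$ be the set of primes in $(p^{0.9},p]$. By Mertens' theorems, as $p\to\infty$,
\[
\alpha:=\sum_{q\in\mathcal{P}}\frac1q\to\ln\frac{10}9,\qquad\rho:=1-\prod_{q\in\mathcal{P}}\Big(1-\frac1q\Big)\to0.1 .
\]
We use the parameters
\[
L=p^{n_0+1},\quad\theta=L^{k_1},\quad\kappa=\theta^{k_2},\quad N=2\kappa^{k_3},\quad\epsilon=\frac\theta{\sqrt N},\quad M=\theta\sqrt N,\quad\eta=\sqrt{1-1/\kappa}.
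\]
The integers $k_1,k_2,k_3,n_0$ are large absolute constants, chosen in that order. After that, $p$ is taken large. The exponents hidden in $L^{O(1)}$ and $\pk$ do not depend on these four integers. Thus $L^{O(1)}/\theta$, $\theta^{O(1)}/\sqrt\kappa$ and $\pk N^{-1/4}$ can all be made smaller than $L^{-20}$.

\subsection{The plant and a periodic policy}
We need a covariance whose square, used as a filter, suppresses the nonzero harmonics of period $q$ and no frequencies away from them.

\begin{lemma}\label{lem:ker}
For each $q\in\mathcal{P}$ there are frequencies $\omega_{q,1},\dots,\omega_{q,\kappa^2}$ such that $r_q(t)=\eta^{|t|}\kappa^{-2}\sum_j\exp(2\pi\mathrm{i}\omega_{q,j}t)$ and $K_q=|r_q|^2$ satisfy the following.
\begin{enumerate}
\item $\|r_q\|_1\le L^3$.
\item $\big|q\sum_{j\in\mathbb{Z}}K_q(jq)-\sum_{t\in\mathbb{Z}}K_q(t)\big|\le L^5/\sqrt\kappa$.
\item Some sequence $\phi_q$ with $\|\phi_q\|_1\le L^{O(1)}$ has $\|1_{[0,q)}-\phi_q*K_q\|_1\le L^{-12}$.
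\end{enumerate}
\end{lemma}
\begin{proof}
Let $\beta=L^{-32}$. Let $\Omega$ be the union of $I_*=[q\beta,1/q)$ and the intervals $I_j=j/q+[j\beta,(j+1)\beta)$ for $0\le j<q$. Modulo $1/q$, these intervals tile $[0,1/q)$. Put
\[
r(t)=q\int_\Omega\exp(2\pi\mathrm{i}\omega t)\,d\omega,\qquad K^0=|r|^2 .
\]
Then $r(0)=1$, $r(jq)=0$ for $j\ne0$, $|r(t)|\le q^2/|t|$, and $\sum_tK^0(t)=q$. In particular, the difference in 2) vanishes for $K^0$.

Take the $\omega_{q,j}$ to be equally spaced quantiles of the uniform law on $\Omega\subset[0,1]$. Then $|r_q(t)-\eta^{|t|}r(t)|\le2\pi|t|\eta^{|t|}/\kappa^2$. This gives $\|r_q\|_1=O(q^2\ln\kappa)$, which proves 1). Since $1-\eta^{|t|}\le\min\{1,|t|/\kappa\}$, it also gives $\|r_q-r\|_2=O(q^2/\sqrt\kappa)$. Hence $\|K_q-K^0\|_1=O(q^3/\sqrt\kappa)$, which proves 2).

The Fourier transform of $K^0$ on $\mathbb{R}/\mathbb{Z}$ is $\hat K^0(\omega)=q^2|\Omega\cap(\Omega+\omega)|$. It is $O(q^3)$-Lipschitz. If $\omega$ is at least $q\beta$ away from every multiple of $1/q$, then $I_j+\omega\subset I_*$ for some $j$. If $|\omega|\le q\beta$, then $I_*$ and $I_*+\omega$ overlap in length at least $\beta$. Thus $\hat K^0\ge\beta$ except within $q\beta$ of the nonzero multiples of $1/q$.

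Let $\chi$ be the piecewise linear function that equals one within $q\beta$ of those points and vanishes beyond $2q\beta$. The transform $\hat b$ of $1_{[0,q)}$ is $O(q^2)$-Lipschitz and vanishes at those points. So $\hat b\chi$ and its derivative are $O(q^2)$, and they are supported on a set of measure $O(q^2\beta)$. Define $\hat\phi_q=\hat b(1-\chi)/\hat K^0$, taken as zero where $\chi=1$. By Cauchy--Schwarz and Parseval, $\|\phi\|_1=O(\|\hat\phi\|_{L^2}+\|\hat\phi'\|_{L^2})$ whenever $\hat\phi$ is Lipschitz. Therefore $\|\phi_q\|_1\le L^{O(1)}$ and
\[
\|1_{[0,q)}-\phi_q*K^0\|_1=O(q^3\sqrt\beta)=O(L^{-13}).
\]
Replacing $K^0$ by $K_q$ adds at most $L^{O(1)}/\sqrt\kappa$.
\end{proof}

The state has blocks $x_{q,j}\in\mathbb{C}^{N/2}\cong\mathbb{R}^N$, for $q\in\mathcal{P}$ and $1\le j\le\kappa^2$. Its real dimension is $m=|\mathcal{P}|\kappa^2N$. Let the orthogonal map $U$ multiply $x_{q,j}$ by $\exp(2\pi\mathrm{i}\omega_{q,j})$, and set
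\[
A=\eta U,\qquad B=I,\qquad W=I/\kappa,\qquad C_qx=\kappa^{-1}\sum\nolimits_jx_{q,j}.
\]
Then $\Sigma=I$, and for $t\ge0$ the map $C_qA^tC_q^\tp$ is multiplication by $r_q(t)$. If $C$ stacks the $C_q$, then $C^\tp C$ is an orthogonal projection. Define
\[
Y=\epsilon C^\tp C,\qquad P=I-\sum_{j\ge0}A^jY(A^j)^\tp,\qquad\Lambda=\frac{I-C^\tp C}{2\kappa}.
\]
We have $P_+=P+Y$ and $\|I-P\|\le\epsilon\kappa$. Define $\Theta$ by \eqref{eq:kkt} with $\lambda=1$. Then $\Theta\succeq(\frac1{2\kappa}-2\epsilon\kappa)I\succ0$.

To realize this $\Theta$, put $\Theta_0=(A^{-1})^\tp\Theta A^{-1}$, choose $\varsigma>\|\Theta_0\|$, and take
\[
\Phi=\varsigma^2\Theta_0^{-1}-\varsigma I\succ0,\qquad Q=\Theta+(\varsigma/\kappa)I.
\]
Then $S=\varsigma I$ solves the Riccati equation, and $A+K=(I-\Theta_0/\varsigma)A$ is stable. Let $\gamma=\Tr(SW)+\Tr(\Theta P)$. By \eqref{eq:kkt}, $P$ minimizes \eqref{eq:di}. The problem is $\kappa$-conditioned, and both $m$ and $\kappa$ are bounded by a fixed power of $p$.

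Now consider the schedule
\[
Y_t=\epsilon\sum_{q\in\mathcal{P},\ q\mid t}q\,C_q^\tp C_q,\qquad Z_t=\sum_{j\ge0}A^jY_{t-j}(A^j)^\tp,\qquad P_t=I-Z_t .
\]
It has $P_t^+=P_t+Y_t$ and period average $P$, so Lemma~\ref{lem:ach} gives cost $\gamma$. Since $m\|Z_t\|^3\le\pk/\sqrt N$, expanding the log-determinants gives
\[
R_t=\tfrac12\Tr Y_t+\tfrac14\Tr\big(Y_t(2Z_t-Y_t)\big)+O(1).
\]
The period average of $R_t$ is therefore $\frac12\Tr Y+\frac{\theta^2}4\sum_qq\sum_jK_q(jq)+O(1)$. The same expansion for the constant schedule gives
\begin{equation}\label{eq:R}
R=\tfrac12\Tr Y+\frac{\theta^2}4\sum_q\sum_tK_q(t)+O(1).
\end{equation}
By Lemma~\ref{lem:ker}, the two expressions differ by $O(1)$. Moreover, $V_t$ is at most $2Mp$ times the number of $q\in\mathcal{P}$ that divide $t$. This number has mean $\alpha$ and is nonzero with frequency $\rho$. The rate of the periodic policy is thus at most
\begin{equation}\label{eq:upper}
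R+\frac\rho2\ln M+(0.05+o(1))\ln p .
\end{equation}

It remains to prove that every TI policy with cost at most $\gamma$ has rate at least
\begin{equation}\label{eq:lower}
R+\frac\rho2\ln M+0.07\ln p .
\end{equation}
We may assume that its rate is below $R+\ln N$. Section~\ref{sec:prelim} then applies with $g=\ln N\le L$.

\subsection{The length and overhead of a packet}
\begin{lemma}\label{lem:len}
Each of $\av\big|l-\frac12\|y\|^2\big|$, $\av|\ip yz|$ and $\av\|y-C^\tp Cy\|^2$ is at most $\pk$. Also $\av\|y\|^2\le LM$.
\end{lemma}
\begin{proof}
The third bound follows from $\av\|y\|_\Lambda^2\le2g$. Given $\F_{t-1}$, write $y_t=y(a_t)$. By Kraft's inequality and $P_+\preceq I$, the sum
\[
\sum\nolimits_a2^{-\ell(a)}\exp\big(\ip{y(a)}e-\tfrac12\|y(a)\|^2\big)
\]
has mean at most one when $e\sim\mathcal{N}(0,P_+)$. Apply the variational inequality to the logarithm of one plus this sum. For $X_t=\ip{y_t}{z_t}+\frac12\|y_t\|^2-l_t$, we obtain $\E X_t^+\le D_t+\ln2$.

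For this plant, $I\preceq\Xi\preceq(1+\pk\epsilon)I$ and $\epsilon\Tr Y=\theta^2|\mathcal{P}|$. So \eqref{eq:dual} gives $\av\|y\|^2\ge\Tr Y-\pk$, while \eqref{eq:R} gives $\av l\le\frac12\Tr Y+\pk$. Hence $\av X\ge-\pk$, and so $\av|X|\le\pk$. Since $\E[X_t\mid\F_t]=\frac12\|y_t\|^2-l_t$, the first bound follows from Jensen's inequality, and the second from the triangle inequality. Finally, $\av\|y\|^2\le\Tr Y+\pk\le LM$.
\end{proof}

Call time $t$ \emph{active} if $\|y_t\|\ge N^{1/4}$, and let $\mathsf{A}_t$ be the indicator of this event.

\begin{lemma}\label{lem:over}
$\av h\ge R+\av\big[\mathsf{A}\ln\|y\|\big]-O(1)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:budget}, it suffices to prove
\begin{equation}\label{eq:two}
\av G\ge\av\Big[\mathsf{A}\ln\frac{\|y\|}{\sqrt\kappa}\Big]-O(1),\qquad\av\|\sigma\|^2\ge(\kappa\ln\kappa)\,\av\mathsf{A}-O(\kappa).
\end{equation}

\emph{First inequality.} Fix $\F_{t-1}$, $a_t$ and $e_{t+1}$, and regard $G_t$ as a function of $e_t$. By \eqref{eq:bayes},
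\[
\nabla G_t=-P^{-1}y_t+v_t,\qquad v_t:=\sigma_t+\Gamma e_t-\Pi^{-1}\Delta_t,\qquad\nabla^2G_t\succeq-\kappa I .
\]
Here $\av\|v\|^2\le\pk$, by Lemma~\ref{lem:budget} and the bounds $\|\Gamma\|\le4\epsilon$ and $\Pi^{-1}\preceq(\kappa+1)I$. Let $\mathcal{E}$ be the event that $t$ is active and $\|v_t\|\le\|y_t\|/2$.

Suppose that $t$ is active. Restrict $e_t$ to a line in the direction $-P^{-1}y_t$, and cut this line into unit intervals. At points of $\mathcal{E}$, the slope of $G_t$ is at least $\|y_t\|/2$. From the first such point in an interval to the end of that interval, the slope stays above $\|y_t\|/2-\kappa\ge\|y_t\|/4$. For every $x$, the integral of $1_{\mathcal{E}}1_{G_t\le x}\exp G_t$ over the interval is therefore at most $4\exp(x)/\|y_t\|$.

Under $\Prob^*$, the conditional density on the line is Gaussian, with maximum at most $\sqrt\kappa$. Its suprema over the unit intervals sum to at most $3\sqrt\kappa$. Put $B_t=\ln(\|y_t\|/(12\sqrt\kappa))$. By \eqref{eq:dom},
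\[
\Prob[\mathcal{E},\ G_t\le B_t+x]\le\exp x,\qquad\Prob[G_t\le x]\le\exp x .
\]
Integrating over $x<0$ gives $\E[G_t-1_{\mathcal{E}}B_t]\ge-2$. At an active time outside $\mathcal{E}$, we have $B_t\le\|y_t\|\le4N^{-1/4}\|v_t\|^2$. Such times contribute $O(1)$ to the average, and the first inequality follows.

\emph{Second inequality.} After an active time, the error in the direction of $y_t$ is very small. This forces a large Fisher information during the next $\kappa$ steps. In making this precise, call a term \emph{negligible} if the time average of its expected absolute value is at most $\pk N^{-1/4}$.

Fix $t$, and treat negative times as inactive. For $1\le j\le\kappa$, let $b_j=U^jy_{t-j}/\|y_{t-j}\|$ if $t-j$ is active, and $b_j=0$ otherwise. Define
\[
\gamma_j=(1-\eta^{2j})^{-1/2},\qquad X_j=\gamma_j\ip{b_j}{s_t-A^j\hat s_{t-j}} .
\]
Then $\kappa/j\le\gamma_j^2\le\kappa$. The vector $s_t-A^j\hat s_{t-j}$ equals $A^jz_{t-j}$ plus independent $\mathcal{N}(0,\gamma_j^{-2}I)$ noise. By Lemma~\ref{lem:len}, $X_j$ therefore differs negligibly from $\mathsf{A}_{t-j}\xi_j$, where $\xi_j$ is standard normal and independent of $\F_{t-j}$. By \eqref{eq:dir}, the terms $\ip{b_j}{b_{j'}}$ with $j\ne j'$ are negligible, and so is $\ip{(P_+^{-1}-I)b_j}{e_t}$.

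Let $\psi(x)=\kappa\sin(x/\kappa)$ and $\Psi=-\sum_j\gamma_j\psi(X_j)b_j$. Given $\F_{t-1}$, this is a smooth bounded vector field in $e_t$. Put $m_t=\sum_j\gamma_j^2\E\mathsf{A}_{t-j}\le\kappa^2$. Up to negligible terms,
\[
-\E\operatorname{div}\Psi\ge m_t-1,\qquad\E\|\Psi\|^2\le m_t,\qquad|\E\ip{P_+^{-1}e_t}\Psi|\le\kappa .
\]
The first two bounds use $\psi'(x)\ge1-x^2/\kappa^2$ and $|\psi(x)|\le|x|$. For the third, note that $\gamma_j\ip{b_j}{e_t}=X_j-\E[X_j\mid\F_{t-1}]$. After $X_j$ is replaced by $\mathsf{A}_{t-j}\xi_j$, Cauchy--Schwarz bounds each of the $\kappa$ summands by one.

Integration by parts gives $\E\ip{\sigma_t}\Psi=\E[\ip{P_+^{-1}e_t}\Psi-\operatorname{div}\Psi]$. Up to negligible terms, it follows that
\[
\E\|\sigma_t\|^2\ge2\E\ip{\sigma_t}\Psi-\E\|\Psi\|^2\ge m_t-2\kappa-2 .
\]
Average over $t$ and use $\sum_j\gamma_j^2\ge\kappa\ln\kappa$.
\end{proof}

\subsection{Efficient policies are locally periodic}
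Let $\varepsilon_t^q=\|C_qy_t\|^2/M$ for $0\le t<T$, and $\varepsilon_t^q=1$ for all other $t$.

\begin{lemma}\label{lem:rigid}
For every $q\in\mathcal{P}$, $\av\big|\sum_{j=0}^{q-1}\varepsilon_{t-j}^q-q\big|\le L^{-10}$.
\end{lemma}
\begin{proof}
Stack the times $0,\dots,T-1$ into vectors $s,\hat s,y$. The matrices defined earlier act on each time separately. Let $\Sigma_1$ be the covariance of $s$, and let $\Sigma_0$ be the covariance that $s$ would have if $X_0=I$. Then $\Sigma_1\preceq\Sigma_0$, $\|\Sigma_0\|\le4\kappa$ and $\|\Sigma_0-\Sigma_1\|\le\epsilon\kappa^2$. The operator $C_q\Sigma_0C_{q'}^\tp$ is convolution with $r_q$ if $q=q'$, and is zero otherwise.

Holding $y$ fixed, multiply the density of $s$ by $\exp\sum_t\imath_t$. By \eqref{eq:norm}, the product is a probability density. Completing the square identifies it as $\mathcal{N}(\mu,\Sigma_2)$, where
\[
\Sigma_2=(\Sigma_1^{-1}+\Gamma)^{-1},\qquad\mu=\Sigma_2(P_+^{-1}y+\Gamma\hat s).
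\]
We have $\Gamma=P^{-1}YP_+^{-1}$, $\Sigma_1-\Sigma_2=\Sigma_1\Gamma\Sigma_2$ and $\|\hat s\|\le2\kappa\|y\|$. Hence
\begin{equation}\label{eq:pert}
\|\mu-\Sigma_0y\|\le\pk\epsilon\|y\|,\qquad\|\Sigma_1-\Sigma_2-\Sigma_0Y\Sigma_0\|\le\pk\epsilon^2 .
\end{equation}
We estimate $\|C_q\mu_t\|^2$ in two ways. Sums over $i$ below range over $0\le i<T$.

The expected divergence of the law of $s$ given $\F_{T-1}$ from $\mathcal{N}(\mu,\Sigma_2)$ is $I(s;\F_{T-1})-\sum_t\E\imath_t\le Tg$. Applying Talagrand's inequality conditionally, we can write $s=\mu+\xi+\zeta$. Here $\xi\sim\mathcal{N}(0,\Sigma_2)$ is independent of $\F_{T-1}$, and $\E\|\zeta\|_{\Sigma_2^{-1}}^2\le2Tg$. Since $\|C_q\Sigma_2C_q^\tp\|\le\|r_q\|_1\le L^3$, we obtain $\av\|C_q\zeta_t\|^2\le2L^4$. Thus
\[
\av\big|\|C_qs_t\|^2-\|C_q\mu_t+C_q\xi_t\|^2\big|=O(L^2\sqrt N).
\]
The vectors $C_qs_t$ and $C_q\xi_t$ are centered Gaussians with covariance at most $I_N$. Their squared norms therefore have variance at most $2N$. By \eqref{eq:pert}, the means of these squared norms differ by $M\sum_iK_q(t-i)$, up to $\pk$. Also $\av|\ip{C_q\mu_t}{C_q\xi_t}|\le\av\|C_q\mu_t\|\le\pk N^{1/4}$. We conclude that
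\begin{equation}\label{eq:way1}
\av\Big|\|C_q\mu_t\|^2-M\sum\nolimits_iK_q(t-i)\Big|=O(L^2\sqrt N).
\end{equation}

On the other hand, \eqref{eq:pert} and Lemma~\ref{lem:len} give $\av\|C_q\mu_t-\sum_ir_q(t-i)C_qy_i\|^2\le\pk$. Expand the squared norm of this last sum. Its diagonal terms total $M\sum_iK_q(t-i)\varepsilon_i^q$. For $j\ge1$, the real and imaginary parts of the Hermitian product of $C_qy_{i-j}$ and $C_qy_i$ have the form $\|C_qy_{i-j}\|\ip b{y_i}$, with $b$ as in \eqref{eq:dir}. By Cauchy--Schwarz, their absolute values have time average at most $\pk N^{1/4}$, uniformly in $j$. The total weight of these cross terms is at most $\|r_q\|_1^2$. Hence
\begin{equation}\label{eq:way2}
\av\Big|\|C_q\mu_t\|^2-M\sum\nolimits_iK_q(t-i)\varepsilon_i^q\Big|\le\pk N^{1/4}.
\end{equation}

Comparing \eqref{eq:way1} with \eqref{eq:way2} gives $T^{-1}\E\|K_q*(\varepsilon^q-1)\|_1=O(L^2/\theta)$. The times outside $[0,T)$ contribute only $o_T(1)$ here, because $K_q$ is summable and $\E\varepsilon_t^q$ is bounded. Also $T^{-1}\E\|\varepsilon^q-1\|_1\le L+1$. By part 3) of Lemma~\ref{lem:ker}, the quantity to be bounded is at most $L^{O(1)}/\theta+L^{-12}(L+1)\le L^{-10}$.
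\end{proof}

\subsection{Counting packets and their lengths}
Take $T$ to be a multiple of $L$, and cut time into blocks of length $L$. Let $\tau$ be uniform on $\{0,\dots,T-1\}$ and independent of everything else. Call a block \emph{good} if, for all of its times $t$ and all $q\in\mathcal{P}$,
\[
\Big|\sum_{j=0}^{q-1}\varepsilon_{t-j}^q-q\Big|\le L^{-6},\qquad\Big|\frac{2l_t}M-\sum_{q'\in\mathcal{P}}\varepsilon_t^{q'}\Big|\le L^{-6}.
\]
By Lemmas~\ref{lem:len} and~\ref{lem:rigid} and Markov's inequality, $\tau$ lies in a good block with probability at least $1-L^{-2}$.

In a good block, $|\varepsilon_t^q-\varepsilon_{t-q}^q|\le2L^{-6}$ at every time except possibly the first. On each residue class modulo $q$, $\varepsilon^q$ thus stays within $2L^{-5}$ of its first value in the block. Call the class \emph{occupied} if this first value is at least $L^{-2}$. All times in an occupied class are active. For each $q$, call one class with the largest first value its \emph{main} class. On a main class, $\|y_t\|^2\ge M/2$.

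Let $n_q\ge1$ be the number of occupied classes modulo $q$, and put $\nu=\sum_q(n_q-1)/q$. Call a good block \emph{sparse} if $\nu\le0.001$. Let $\vartheta$ be the probability that $\tau$ lies in a sparse block.

\emph{The overhead.} Choose any $n_q'$ classes modulo each $q$, with $\sum_qn_q'/q\le1$. By the Chinese remainder theorem, classes for at most $n_0$ distinct primes intersect in a fraction of the block that equals the product of their densities, up to relative error $1/p$. The Bonferroni inequalities of orders $n_0-1$ and $n_0$ then show that the chosen classes cover a fraction at least
\[
1-\prod\nolimits_q(1-n_q'/q)-\delta,\qquad\delta:=2/n_0!\,.
\]
The main classes therefore cover at least $\rho-\delta$.

If a good block is not sparse, keep the main classes and enough other occupied classes that $\sum_q(n_q'-1)/q\in(0.001,0.002]$. Together they cover at least
\[
1-(1-\rho)\exp(-0.001)-\delta\ge\rho-\delta+0.0008 .
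\]
Now $\mathsf{A}_t\ln\|y_t\|$ is nonnegative, is at least $\frac14\ln N$ on occupied classes, and is at least $\frac12\ln(M/2)$ on main classes. Its average over a good block is thus at least $\frac12(\rho-\delta)\ln(M/2)$. If the block is not sparse, this lower bound increases by $0.0002\ln N$.

We have $\ln M\le\ln N\le2k_1k_2k_3(n_0+1)\ln p$. So we can fix $n_0$ such that $\delta\ln M\le0.001\ln p$ and $0.0002\ln N\ge\ln p$. Lemma~\ref{lem:over} then gives
\begin{equation}\label{eq:ent}
\av h\ge R+\frac\rho2\ln M+(1-\vartheta-0.001)\ln p-O(1).
\end{equation}

\emph{The cost of a fixed list.} This is the only step that uses the TI constraint. Let $\mathsf{q}_t$ be the integer nearest to $2l_t/M$, and let $\hat{\mathsf{q}}_t$ be the integer nearest to $\sum_q\varepsilon_{t-q}^q$. The first is a function of $a_t$ alone. The second is $\F_{t-1}$-measurable. Kraft's inequality for the common list gives
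\begin{equation}\label{eq:ti}
\av l\ge H(a_\tau)=\av h+I(a_\tau;\tau,\F_{\tau-1})\ge\av h+I(\mathsf{q}_\tau;\hat{\mathsf{q}}_\tau).
\end{equation}

In a sparse block, call a time other than the first \emph{$q$-clean} if $n_q=1$, the time lies in the main class of $q$, and it lies in no other occupied class. Unoccupied classes carry values of at most $2L^{-2}$. Hence $\mathsf{q}_t=\hat{\mathsf{q}}_t=q$ at a $q$-clean time. Subtracting pairwise intersections shows that clean times make up at least $(\alpha-\nu)(1-\alpha-\nu)-o(1)\ge0.09$ of a sparse block. For each $q$, the $q$-clean times make up at most $2p^{-0.9}$ of it.

Call an integer $j$ \emph{rare} if $\Prob[\mathsf{q}_\tau=j]\le p^{-0.8}$. At most $p^{0.8}$ integers are not rare. The event that $\mathsf{q}_\tau=\hat{\mathsf{q}}_\tau$ and this value is rare therefore has probability at least $0.09\vartheta-2p^{-0.1}$. Under the product of the marginals, it has probability at most $p^{-0.8}$. Data processing gives
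\[
I(\mathsf{q}_\tau;\hat{\mathsf{q}}_\tau)\ge0.072\,\vartheta\ln p-O(1).
\]
Insert this and \eqref{eq:ent} into \eqref{eq:ti}. Since $1-\vartheta+0.072\vartheta\ge0.072$, we obtain \eqref{eq:lower} for large $p$. Comparison with \eqref{eq:upper} proves Lemma~\ref{lem:sep}.\hfill$\square$

\section{Proof of Lemma \ref{lem:few}}\label{sec:few}
We cut a few short windows out of a nearly optimal TV policy and replay them. The difficulty is to join the windows at a price that depends only logarithmically on $m$.

Use the notation of Section~\ref{sec:prelim}, with $g=10\ln(m+2)$. Fix a TV policy with cost at most $\gamma$ and rate $\bar l\le\LTV(\gamma)\ln2+1$. By \eqref{eq:di} and Lemma~\ref{lem:ach}, $R\le\bar l<R+g$.

\emph{A small excess cost is harmless.} If $Y=0$, Lemma~\ref{lem:ach} gives a TI policy with at most seven bits per step, and we are done. Otherwise, let $b$ be a unit vector in the range of $Y$, and put
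\[
P'=P-\frac1{2\kappa^2}\sum_{j\ge0}A^jbb^\tp(A^j)^\tp .
\]
Since $\Lambda b=0$, \eqref{eq:xi} gives $\lambda\Tr(\Theta(P-P'))\ge1/(2\kappa^2)$. In particular $\lambda>0$, and we rescale the cost so that $\lambda=1$. We also have $P'\preceq P'_+$ and $\Tr(P^{-1}(P-P'))\le\frac12$. Hence $P'\succ0$ and $R(P')\le R+\frac12\ln2$.

By Lemma~\ref{lem:ach}, some TI policy has cost at most $\gamma-1/(2\kappa^2)$ and rate at most $R+g$. Using this policy with probability $1/g$, as decided by a shared coin, adds at most one nat and one list. It therefore suffices to attain cost $\gamma+1/(2\kappa^2g)$.

\emph{Choice of windows.} Let $n=\lceil\kappa^cg^4\rceil$ for a large absolute constant $c$. Put $H=P_+^{-1}-\Lambda$ and $H_0=A^\tp HA$. By \eqref{eq:xi}, these matrices, as well as $\Theta$ and $\Lambda$, have norm at most $\pk$. Let $\tilde D_t$ be the expected divergence of the law of $z_t$ given $\F_t$ from $\mathcal{N}(0,P)$. Then
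\[
\tilde D_t=I(e_t;a_t\mid\F_{t-1})-\E\imath_t+D_t,
\]
so Lemma~\ref{lem:budget} gives $\av\tilde D\le2\kappa g$.

For a starting time $i$, relabel time $i+j$ as $j$. Sums over $j$ range from $1$ to $n$. If $i$ is uniform on a sufficiently long initial interval, then \eqref{eq:dist} and Lemma~\ref{lem:budget} give
\begin{gather}
\E\sum l_j\le n(\bar l+1),\qquad\E\Big[\sum\|z_j\|_\Theta^2+\|z_n\|_{H_0}^2-\|z_0\|_{H_0}^2\Big]\le n\Tr(\Theta P)+1,\label{eq:w1}\\
\E\sum(l_j-\imath_j)\le2ng,\qquad\E\sum\|y_j\|_\Lambda^2\le3ng,\qquad\E[\tilde D_0+\tilde D_n]\le5\kappa g.\label{eq:w2}
\end{gather}
By Carath\'eodory's theorem, these five inequalities also hold for a random $i$ that takes at most six values. We use that law from now on.

\emph{The new policy.} From time $1$ onward, divide time into frames of length $n$. For each frame, the shared randomness supplies a fresh $i$, a history $(a^i,d^i)$ drawn from its law under the original policy, and $n$ further dither values.

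The encoder holds the last simulated error $z^-$ of the preceding frame. This has the law of $z_n$ and is independent of the fresh draws. For the first frame, the encoder samples it. The encoder now draws $z_0$ from its conditional law given the fresh history, coupled with $z^-$. By Talagrand's inequality, convexity of divergence and \eqref{eq:w2}, the coupling can be chosen so that
\[
\zeta=z^--z_0\qquad\text{satisfies}\qquad\E\|\zeta\|^2\le20\kappa g .
\]
The encoder draws the rest of a simulated plant history from its conditional law. It then runs the original policy for $n$ steps on this simulated plant, driven by the true noises. The simulated variables have exactly the law of the window, and $\zeta$ is independent of the frame's noises.

The controller computes $y_j$ from the codewords. It sets $\hat x_t=A\hat x_{t-1}+Bu_{t-1}+y_j$ and $u_t=K\hat x_t$. This policy has rate at most $\bar l+1$ and uses at most $6n$ lists.

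\emph{Its cost.} At step $j$ of a frame, the true error is $z_j+A^j(\zeta+\zeta')$. Here $\zeta'$ is the discrepancy left by earlier frames, and its next value is $A^n(\zeta+\zeta')$. We have $\|A^n\|\le\exp(-n/(2\kappa))$ and $m\le\exp g$. After an initial transient, all terms containing $\zeta'$ or $A^n$ therefore contribute $O(1)$ per frame. The total $\Theta$-weighted mean squared error in a frame is at most
\begin{equation}\label{eq:frame}
\E\sum\|z_j\|_\Theta^2+2\E\sum\ip{\Theta z_j}{A^j\zeta}+\pk g .
\end{equation}
Let $v_j=P^{-1}z_j-P_+^{-1}e_j$. By \eqref{eq:kkt},
\[
\Theta z_j=(He_j-H_0z_j)+\Lambda y_j+v_j .
\]
We bound the contribution of each of these three parts to \eqref{eq:frame}.

Since $e_j-Az_{j-1}$ is centered and independent of $\zeta$, the first part telescopes. Up to $O(1)$, it contributes
\[
2\E\ip{H_0z_0}\zeta=\E\big[\|z^-\|_{H_0}^2-\|z_0\|_{H_0}^2-\|\zeta\|_{H_0}^2\big].
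\]
Up to $\pk g$, this is the boundary term already included in \eqref{eq:w1}. By Cauchy--Schwarz and \eqref{eq:w2}, the second part contributes at most $\pk g\sqrt n$.

For the third part, replace $e_j$ by $e_j'=e_j-\sqrt nA^j\zeta$ while keeping the same $y_j$. The shifted errors obey the same recursion, and $\imath_j$ becomes
\[
\imath_j'=\imath_j+\sqrt n\ip{v_j}{A^j\zeta}-\frac n2\|A^j\zeta\|_\Gamma^2 .
\]
Condition on the frame's shared randomness, so that the $y_j$ are functions of the codewords. Sum $\exp\sum_j(\imath_j'-l_j)$ over all codeword sequences. The result is a function of $e_1'$ and the later noises. By \eqref{eq:norm} and Kraft's inequality, its mean would be at most one if $e_1'$ were $\mathcal{N}(0,P_+)$. The later noises are independent of $e_1'$. So the variational inequality bounds $\E\sum(\imath_j'-l_j)$ by the expected divergence of the conditional law of $e_1'$ from $\mathcal{N}(0,P_+)$.

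Now $e_1'$ is $A(z_0-\sqrt n\zeta)$ plus independent $\mathcal{N}(0,W)$ noise. Couple $z_0$ conditionally with $\xi\sim\mathcal{N}(0,P)$ by Talagrand's inequality. By joint convexity, the expected divergence is at most
\[
\frac\kappa2\E\|z_0-\sqrt n\zeta-\xi\|^2\le\pk gn.
\]
Combining this with \eqref{eq:w2} and dividing by $\sqrt n$ gives $\E\sum\ip{v_j}{A^j\zeta}\le\pk g\sqrt n$.

Thus \eqref{eq:frame} is at most $n\Tr(\Theta P)+\pk g\sqrt n$. By \eqref{eq:cost}, the cost is at most $\gamma+\pk g/\sqrt n$. For large $c$ this is at most $\gamma+1/(2\kappa^2g)$, which proves Lemma~\ref{lem:few}.\hfill$\square$

\section{Conclusion}
With shared randomness, requiring one prefix-free list for all times raises the minimum bitrate of LQG control by $\Theta(\log m)$ bits in the worst case. The loss occurs although the plant, the cost and the DI-optimal test channel are all time invariant. For stable $\kappa$-conditioned problems the loss is $O(\log\kappa+\log\log m)$, which supports the use of the constraint of \cite{source} when $\kappa$ is moderate.

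We have not determined the best constant in front of $\log m$. We also do not know whether the $\log\log m$ term is necessary, or whether part 2) of Theorem~\ref{thm:main} has an analogue for unstable plants. Our codes establish existence and are not computationally efficient.

\end{document}
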